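# OPTIMAL AND NEARLY OPTIMAL ORDERS FOR THE DOUGLAS–RACHFORD METHOD ON LARGE GAUSSIAN LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the Douglas–Rachford (DR) method for a linear system can be when its pairs of hyperplanes are chosen using all the angles between them, but not the right-hand side or the iterates. We treat real Gaussian $m\times n$ matrices with $m/n\to\alpha$ and a budget of $tn$ reflections. Expectations include the matrix, and $n\to\infty$ with $t$ fixed. In this limit the angles give no advantage, and cycling through disjoint pairs minimizes the error of the expected iterate among all rules, for every $\alpha$ and $t$. In mean square, as $t\to\infty$, this order is optimal with the sharp constant when $\alpha=1$. When $\alpha>1$ it attains at least $5/6$ of the best exponent, but it is not optimal: reshuffling at long intervals is strictly faster than every fixed cyclic order. The same results hold for the Kaczmarz method.

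**2020 Mathematics Subject Classification.** 65F10, 90C25, 60B20, 60C05.
**Key words and phrases.** Douglas–Rachford method, Kaczmarz method, row ordering, random matrices, ballot theorem.

## 1. Introduction

We study a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1}$$
as the problem of finding a common point of $m$ hyperplanes. The Kaczmarz method projects onto one hyperplane at a time. A DR step reflects in two hyperplanes and averages the result with the current point. Both methods need a rule for choosing the hyperplanes.

Borwein and Tam [1] introduced the cyclic DR method, with pairs $(1,2),(2,3),\dots,(m,1)$. Hu and Cai [9], following the randomized Kaczmarz method [15], drew the pairs independently from a fixed distribution and studied the expectation and variance of the iterates. On Gaussian matrices their method needed about half as many reflections as cyclic DR. They suggested that precomputed angles could lead to better rules. Linear rates were later proved in [7], and angle-based volume sampling was studied in [6].

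For the Kaczmarz method, the order has long been known to matter [8]. Recht and Ré [14] conjectured an inequality favouring sampling without replacement, which is false in general [10]. Cyclic order can be much slower than random order [16], and it can also be faster [18]. Paquette et al. [13] found the exact high-dimensional dynamics of independent sampling, and De Sa et al. [3] analyse shuffling schemes with tools from free probability. These works concern particular rules. To our knowledge, the best rule has not been determined even for Gaussian matrices.

In this article we compare all rules that depend only on $AA^T$, for Gaussian $A$ with $m/n\to\alpha$ and a budget of $tn$ reflections. As $n\to\infty$ we obtain four results.

- A rule performs equally well if it is given the angles of an unrelated matrix (Theorem 3.1).
- The smallest possible relative error of the expected iterate is
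$$B_\alpha(t)=e^{-t}\sum_{0\le k\le t/\alpha}\Big(1-\frac{\alpha k}{t}\Big)\frac{t^k}{k!}.\tag{2}$$
Cycling through $(1,2),(3,4),\dots$ attains it (Theorem 3.4).
- In mean square, as $t\to\infty$, that order is asymptotically optimal for $\alpha=1$. For $\alpha>1$ its exponent is within a factor $6/5$ of the best, and the factor tends to $1$ as $\alpha\downarrow1$ or $\alpha\to\infty$ (Theorem 3.5).
- For every $\alpha>1$, occasional reshuffling has a strictly better mean-square exponent than any fixed cyclic order (Theorem 3.6).

The proofs express the error as the probability that a random stack is empty. This probability is a mixed moment of free projections [12], and the stack is a systematic scan on a Coxeter group of the kind studied by Diaconis and Ram [4]. The reduction uses a leave-one-out argument familiar from dynamical mean-field theory [2]. The main new step is an extremal form of the ballot theorem (Lemma 3.2). We claim no priority for the formulas that describe one fixed cyclic order.

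## 2. Preliminary

### 2.1. Notations and problems

The entries of $A$ are independent standard normal variables, $m$ is even, and $m/n\to\alpha\in(0,\infty)$. We fix $x_0\ne x_*$ and set $b=Ax_*$. The normalized rows $a_1,\dots,a_m$ are independent and uniform on the unit sphere, and $\hat A$ is the matrix they form.

Put $Q_i=a_ia_i^T$. On the error $x-x_*$, the projection, reflection and DR operators act as
$$P_i=I-Q_i,\qquad R_i=I-2Q_i,\qquad T_{ij}=\tfrac12(I+R_jR_i)=P_jP_i+Q_jQ_i.$$

A *word* is a sequence $\mathbf i=(i_1,\dots,i_N)$ of letters from $\{1,\dots,m\}$. Its reversal is $\bar{\mathbf i}$, and its *multiplicity* is the largest number of occurrences of a letter. It is a *schedule* if $N$ is even and $i_{2k-1}\ne i_{2k}$ for all $k$. It is *cyclic* if it runs periodically through one ordering of the $m$ letters. We write
$$P_{\mathbf i}=P_{i_N}\cdots P_{i_1},\qquad T_{\mathbf i}=T_{i_{N-1}i_N}\cdots T_{i_1i_2}.$$
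We also write $\tau(X)=\frac1n\operatorname{tr}X$ and $\|X\|_\tau^2=\tau(X^TX)$. The spectral norm is $\|X\|$.

A *rule with budget $t$* is, for each $n$, a random schedule of length at most $tn$ whose conditional law given $A$ depends only on $AA^T$. Its output $x$ satisfies $x-x_*=T_{\mathbf i}(x_0-x_*)$. Replacing $A$ by $AO$, with $O$ orthogonal, preserves the joint law of the matrix and the schedule, and conjugates $T_{\mathbf i}$. Hence
$$Ex-x_*=\mathsf M\,(x_0-x_*),\qquad E\|x-x_*\|^2=\mathsf S\,\|x_0-x_*\|^2,$$
where
$$\mathsf M=E\,\tau(T_{\mathbf i}),\qquad \mathsf S=E\|T_{\mathbf i}\|_\tau^2.$$
Our problem is to minimize these two errors. When $m<n$, both contain the constant $1-m/n$, which comes from $\ker A$.

### 2.2. Useful lemmas

We use three standard facts.

**(F1)** A $1$-Lipschitz function of any number of independent uniform unit vectors in $\mathbb R^n$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-cn\varepsilon^2}$. A bound of the same form holds for a function of a uniform permutation of $O(n)$ objects that changes by $O(1/n)$ under a transposition [11].

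**(F2)** The coherence $\mu=\max_{i\ne j}|a_i^Ta_j|$ tends to $0$ in probability, and $\|\hat A\|\le2+\sqrt\alpha$ with probability tending to one.

**(F3)** (Ballot theorem [17].) Let $\nu_1,\dots,\nu_N$ be exchangeable nonnegative integer random variables. Given that their sum is $S$, the probability that $\nu_1+\dots+\nu_l<l$ for all $l\le N$ is $(1-S/N)_+$.

The first lemma is deterministic.

**Lemma 2.1.** *Let $\mathbf i$ be a word of length $N$.*

*(i) If $\mathbf i$ is a schedule and $\mu<1$, then $\|T_{\mathbf i}-P_{\mathbf i}\|\le\mu/\sqrt{1-\mu^2}$.*

*(ii) If $\mathbf i$ has multiplicity at most $L$, and $P'_{\mathbf i}$ is formed from other unit vectors $a_i'$, then $\|P_{\mathbf i}-P'_{\mathbf i}\|_F\le2\sqrt L\,\|\hat A-\hat A'\|_F$.*

*(iii) For every integer $L\ge2$ there is a subword $\mathbf j$ of multiplicity at most $L$, depending only on $\mathbf i$ and $L$, such that $\|P_{\mathbf i}-P_{\mathbf j}\|_F\le4\|\hat A\|\sqrt{N/\log L}$.*

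**Proof.** Let $P_{>k}$ and $P_{<k}$ be the products of the factors after and before step $k$. Telescoping gives
$$\sum_kP_{>k}Q_{i_k}P_{>k}^T\preceq I,\qquad\sum_kP_{<k}^TQ_{i_k}P_{<k}\preceq I.$$
Thus the matrices with columns $P_{>k}a_{i_k}$ and $P_{<k}^Ta_{i_k}$ have norm at most $1$. For any vectors $y_k$ it follows that
$$\Big\|\sum_kP_{>k}a_{i_k}y_k^T\Big\|_F^2\le\sum_k\|y_k\|^2,\qquad\Big\|\sum_ky_ka_{i_k}^TP_{<k}\Big\|_F^2\le\sum_k\|y_k\|^2.\tag{3}$$

(i) Let $T_{>l}$ be the product of the DR operators after the $l$th. Then
$$T_{\mathbf i}-P_{\mathbf i}=\sum_l(a_{i_{2l}}^Ta_{i_{2l-1}})\,(T_{>l}a_{i_{2l}})\,(P_{<2l-1}^Ta_{i_{2l-1}})^T.$$
We have $I-T_{ij}T_{ij}^T=(Q_i-Q_j)^2\succeq(1-\mu^2)Q_j$. By the same telescoping, the matrix with columns $T_{>l}a_{i_{2l}}$ has norm at most $(1-\mu^2)^{-1/2}$. This proves (i).

(ii) Write $P_{\mathbf i}'-P_{\mathbf i}=\sum_kP_{>k}(Q_{i_k}-Q_{i_k}')P'_{<k}$. Substitute $Q_i-Q_i'=a_i(a_i-a_i')^T+(a_i-a_i')a_i'^T$ and apply (3) to each part.

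(iii) Let $h_\nu$ be the number of letters occurring more than $\nu$ times. Since $\sum_{\nu\ge1}h_\nu\le N$, some $\nu\in\{1,\dots,L\}$ has $\nu h_\nu\le N/\log L$. Delete those $h_\nu$ letters to obtain $\mathbf j$, and let $H$ be the orthogonal projector onto the span of their rows. For a deleted letter, $P_i(I-H)=I-H$. Therefore
$$P_{\mathbf i}(I-H)-(I-H)P_{\mathbf j}=\sum_{k\text{ kept}}P_{>k}(Q_{i_k}H-HQ_{i_k})\tilde P_{<k},$$
where $\tilde P_{<k}$ contains only the kept factors. By (3), the right side has Frobenius norm at most
$$2\sqrt\nu\,\|\hat AH\|_F\le2\|\hat A\|\sqrt{\nu h_\nu}.$$
Removing $H$ from the left side costs at most $2\sqrt{h_\nu}$, and $\|\hat A\|\ge1$. $\square$

**Definition 2.2.** Given a word $\mathbf i$, *mark* each step independently with probability $1/n$. At step $k$, update a stack of letters in two stages:

1. If the top letter is $i_k$, remove it.
2. If step $k$ is marked, put $i_k$ on top.

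Let $\Pi(\mathbf i)$ be the probability that an initially empty stack is empty at the end.

We write stacks from bottom to top. Neighbouring letters in a stack are always different, and letters lower in the stack never influence those above them. By the Markov property,
$$\Pi(\mathbf i\mathbf j)\ge\Pi(\mathbf i)\Pi(\mathbf j).\tag{4}$$

**Lemma 2.3.** *Fix $t$ and $L$. Then $\max_{\mathbf i}|\tau(P_{\mathbf i})-\Pi(\mathbf i)|\to0$ in probability, where the maximum is over all words of length at most $tn$ and multiplicity at most $L$.*

**Proof.** Fix such a word. Constants below depend only on $t$ and $L$. For $0\le k<l\le N+1$ put
$$g(k,l)=\tau(P_{i_{l-1}}\cdots P_{i_{k+1}}),\qquad\pi(k,l)=\Pi(i_{k+1},\dots,i_{l-1}).$$
Both equal $1$ when $l=k+1$. We claim that both satisfy
$$f(k,l+1)=f(k,l)-\frac1n\sum(-1)^rf(k,k_1)f(k_1,k_2)\cdots f(k_r,l)+O(n^{-4/3}).\tag{5}$$
The sum is over $r\ge0$ and positions $k<k_1<\dots<k_r<l$ of the letter $i=i_l$. The term with $r=0$ is $f(k,l)$, and there are at most $2^L$ terms.

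For $g$, we have
$$g(k,l+1)=g(k,l)-\tfrac1n\,a_i^TP_{i_{l-1}}\cdots P_{i_{k+1}}a_i.$$
Expand every factor $I-a_ia_i^T$. This gives the sum in (5), with each factor replaced by $a_i^TXa_i$, where $X$ is the product over the corresponding segment with the letter $i$ omitted. The contraction $X$ is independent of $a_i$, and it differs from the full segment product by a matrix of rank at most $L$. By (F1), $a_i^TXa_i$ is within $O(n^{-1/3})$ of the corresponding value of $g$. This holds for all segments and letters simultaneously, outside an event of probability $O(n^3e^{-cn^{1/3}})$.

For $\pi$, start with an empty stack after step $k$. Then
$$\pi(k,l+1)=\big(1-\tfrac1n\big)\big(\pi(k,l)+\Pr\{\text{the stack before step }l\text{ is }(i)\}\big).$$
Two occurrences of $i$ are marked with probability $O(n^{-2})$. Suppose that only the occurrence $k_1$ is marked. The stack before step $l$ is then $(i)$ exactly when both of the following hold:

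- the stack is empty before step $k_1$;
- a stack started afresh after $k_1$ is empty before $l$, but not before any intermediate occurrence of $i$.

The fresh stack is empty before each of $k_2,\dots,k_r,l$ with probability $\pi(k_1,k_2)\cdots\pi(k_r,l)+O(1/n)$. Inclusion–exclusion now gives (5).

Let $\Delta_l=\max_{k<l'\le l}|g(k,l')-\pi(k,l')|$. Since $|g|,|\pi|\le1$, equation (5) gives $\Delta_{l+1}\le(1+C/n)\Delta_l+O(n^{-4/3})$. Hence $\Delta_{N+1}=O(n^{-1/3})$, and $E\tau(P_{\mathbf i})-\Pi(\mathbf i)\to0$ uniformly in the word.

By Lemma 2.1(ii), $\tau(P_{\mathbf i})$ is a $2\sqrt{L/n}$-Lipschitz function of the rows. By (F1), it deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2n^2/(4L)}$. There are only $e^{O(n\log n)}$ words, so a union bound finishes the proof. $\square$

## 3. Optimal orders for the Douglas–Rachford method

The method that we compare with all other rules is the following.

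> **Algorithm 1** Paired cyclic DR method with reshuffling
>
> **Input:** System (1), a point $x_0$, and integers $r,s\ge1$.
>
> 1. Set $x=x_0$.
> 2. Repeat $r$ times:
>    - draw a uniformly random ordering $\sigma$ of the rows;
>    - repeat $s$ times: for $k=1,\dots,m/2$, apply the DR step for rows $\sigma(2k-1),\sigma(2k)$ to $x$.
>
> **Output:** $x$.

More generally, a rule with budget $t$ is *paired cyclic* if its schedule is a cyclic word of length $2\lfloor tn/2\rfloor$. The ordering may depend on the angles.

**Theorem 3.1.** *Fix $t,\varepsilon>0$. One can assign to each schedule $\mathbf i$ a subword $\mathbf j$, independently of $A$, so that with probability tending to one
$$|\tau(T_{\mathbf i'}^TT_{\mathbf i})-\Pi(\mathbf j\bar{\mathbf j}')|\le\varepsilon\tag{6}$$
for all schedules $\mathbf i,\mathbf i'$ of length at most $tn$, including the empty one. For schedules whose multiplicity is bounded by a fixed constant, one can take $\mathbf j=\mathbf i$.*

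*Consequently, if a rule with budget $t$ is given the Gram matrix of an independent copy of $A$ instead of $AA^T$, then $\mathsf M$ and $\mathsf S$ change by $o(1)$.*

**Proof.** Choose $L$ with $4(2+\sqrt\alpha)\sqrt{t/\log L}\le\varepsilon/4$. By (F2) and Lemma 2.1(i),(iii), with probability tending to one we have $\|T_{\mathbf i}-P_{\mathbf j}\|_\tau\le\varepsilon/3$ for all schedules of length at most $tn$. All these matrices are contractions, and $P_{\mathbf j'}^TP_{\mathbf j}=P_{\mathbf j\bar{\mathbf j}'}$. Lemma 2.3, with $2t$ and $2L$, gives (6). For bounded multiplicity no deletion is needed.

Replacing the Gram matrix by an independent copy does not change the law of the schedule. It therefore leaves $E\Pi(\mathbf j)$ and $E\Pi(\mathbf j\bar{\mathbf j})$ unchanged. Since $\varepsilon$ is arbitrary, the last assertion follows. $\square$

It remains to optimize $\Pi$. In the next two lemmas, $K$ is the number of marks, which is binomial with parameters $N$ and $1/n$.

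**Lemma 3.2.** *Every word of length $N\ge1$ on $m$ letters satisfies
$$\Pi(\mathbf i)\ge E\,(1-mK/N)_+.$$*

**Proof.** For a nonempty stack $v$, let $F_k(v)=\sum z^{|M|}$. The sum is over the sets of marks $M\subseteq\{1,\dots,k\}$ for which the stack after step $k$ ends with $v$. Thus $F_0=0$. If $j=i_{k+1}$ and $v$ does not end in $j$, then
$$F_{k+1}(v)=F_k(v)+F_k(vj),\qquad F_{k+1}(vj)=zF_{k+1}(v),\qquad F_{k+1}(j)=z(1+z)^k.$$
These cases cover all nonempty stacks. By induction, for $k\ge1$,
$$F_k(v)\le z^{|v|}(1+z)^{k-1}\quad\text{coefficient by coefficient.}$$
Sum this bound over the $m$ possible top letters. Among the $\binom Nk$ sets of $k$ marks, at most $m\binom{N-1}{k-1}$ leave a nonempty stack. Their proportion is at most $mk/N$. $\square$

For a cyclic word, let $d(i,j)\in\{1,\dots,m-1\}$ be the number of steps from the letter $i$ to the next occurrence of $j\ne i$. For a stack $w$ put
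$$\ell(w)=\sum_{k<|w|}d(w_k,w_{k+1}).$$
The *workload* of a stack at a given time is the number of further unmarked steps needed to empty it, with the word continued periodically. Let $V(w)$ and $\bar V(w)$ be the workloads at the start of the word and of its reversal. Put
$$\beta(V)=E\big[(1-mK/N)\,\mathbf 1\{mK+V\le N\}\big].$$

**Lemma 3.3.** *For a cyclic word of length $N$, the following hold.*

*(i) A stack started at $v$ ends empty with probability $\beta(V(v))$. In particular, equality holds in Lemma 3.2.*

*(ii) An empty stack ends at $w$ with probability $(n-1)^{-|w|}\beta(\bar V(w))$.*

*(iii) Start from a stack $uv$. The probability that the old letters removed are exactly those of $v$, and that the new letters remaining form $w$, is at most
$$(n-1)^{-|w|}\Pr\{mK+\ell(\bar v)+\ell(w)\le N\}.$$*

**Proof.** (i) A new letter would be removed after exactly $m$ unmarked steps, which restores both the stack and the position in the cycle. The workload therefore obeys $V_k=(V_{k-1}-1)_++m\xi_k$, where $\xi_k$ indicates a mark. If $K_l$ counts the marks in the last $l$ steps, then
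$$V_N=\max\Big\{V_0+mK-N,\ \max_{1\le l\le N}(mK_l-l+1)\Big\}.\tag{7}$$
So $V_N=0$ exactly when $V_0+mK\le N$ and $mK_l<l$ for all $l$. Now apply (F3).

(ii) Give a marked step weight $z$ and an unmarked step weight $1$. A step with letter $i$ moves within a pair $\{v,vi\}$, and its weight matrix $W$ satisfies $z^{|w|}W(w,w')=z^{|w'|}W(w',w)$. Multiply along the word and compare coefficients. The sets of $k+|w|$ marks leading from $\emptyset$ to $w$ are then as numerous as the sets of $k$ marks leading from $w$ to $\emptyset$ along the reversed word. Thus
$$\Pr\nolimits_{\mathbf i}\{\emptyset\to w,\ K=k+|w|\}=(n-1)^{-|w|}\Pr\nolimits_{\bar{\mathbf i}}\{w\to\emptyset,\ K=k\}.\tag{8}$$
Sum over $k$ and use (i).

(iii) On this event the same marks lead from $\emptyset$ to $w$ and from $v$ to $w$. Suppose there are $k+|w|$ of them. We have $V(v)\ge\ell(\bar v)$. Since $d(i,j)+d(j,i)=m$, the final workload of $w$ is at most $m|w|-\ell(w)$. Hence (7) gives $mk+\ell(\bar v)+\ell(w)\le N$. Summing (8) over these $k$ proves the bound. $\square$

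**Theorem 3.4.** *Let $\alpha,t>0$. Every rule with budget $t$ satisfies
$$\liminf_{n\to\infty}\mathsf M\ge B_\alpha(t),$$
and every paired cyclic rule satisfies $\mathsf M\to B_\alpha(t)$.*

**Proof.** Repeating the last letter of a word does not change $\Pi$. We can therefore pad any nonempty word of length at most $tn$ to length $\lfloor tn\rfloor$. Lemma 3.2 and the Poisson limit of $K$ give $\Pi(\mathbf j)\ge B_\alpha(t)-o(1)$, uniformly in $\mathbf j$. Apply (6) with $\mathbf i'$ empty and let $\varepsilon\to0$. A cyclic schedule has bounded multiplicity, so Lemma 3.3(i) gives equality in the limit. $\square$

We turn to the mean square. From now on, $Z$ and $Z'$ are independent Poisson variables with mean $t$. Define
$$U(x)=\sum_{h\ge0}\operatorname{vol}\{u\in[0,\alpha]^h:u_1+\dots+u_h\le x\}\qquad(x\ge0),$$
with the term $h=0$ equal to $1$, and set $U(x)=0$ for $x<0$. Put
$$D_\alpha(t)=E\Big[\Big(1-\frac{\alpha Z}t\Big)_+\Big(1-\frac{\alpha Z'}t\Big)_+U\big(t-\alpha\max(Z,Z')\big)\Big].$$
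For $\alpha>1$, let $\theta\in(0,1)$ solve $\theta=1-e^{-\alpha\theta}$, and set
$$\lambda=\sqrt{1-\theta},\qquad\gamma=(1-\lambda)^2,\qquad\bar\gamma=\min\Big\{1,\ \frac{2(\alpha-1-\log\alpha)}\alpha\Big\}.$$

**Theorem 3.5.** *Let $\alpha,t>0$.*

*(i) Every rule with budget $t$ satisfies $\liminf_n\mathsf S\ge\max\{B_\alpha(2t),e^{-t}\}$.*

*(ii) Every paired cyclic rule satisfies $\mathsf S\to D_\alpha(t)$.*

*(iii) If $\alpha=1$, then $B_1(2t)\sim D_1(t)\sim(4\pi t)^{-1/2}$ as $t\to\infty$.*

*(iv) If $\alpha>1$, then $D_\alpha(t)\asymp t^{-1/2}e^{-\gamma t}$ for $t\ge1$, with constants depending on $\alpha$. The bound in (i) is $e^{-\bar\gamma t+o(t)}$. Moreover $\bar\gamma<\frac65\gamma$, and $\bar\gamma/\gamma\to1$ as $\alpha\downarrow1$ or $\alpha\to\infty$.*

**Proof.** (i) The bound $B_\alpha(2t)$ follows as in Theorem 3.4, applied to $\mathbf j\bar{\mathbf j}$.

For the other bound, let $X$ and $Y$ be products of projections along words of length at most $tn$ and multiplicity at most $L$. Lemma 2.3 and (4) give, uniformly in these words,
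$$\|XY\|_\tau^2=\tau(X^TX\,YY^T)\ge\|X\|_\tau^2\|Y\|_\tau^2-o(1)\tag{9}$$
in probability. Cut the subword $\mathbf j$ of Theorem 3.1 into $r>t$ pieces of length at most $tn/r+1$. The product along each piece fixes a subspace of codimension at most $tn/r+1$. Hence $\|P_{\mathbf j}\|_\tau^2\ge(1-t/r)^r-o(1)$. Let $r\to\infty$ and $\varepsilon\to0$.

(ii) By Lemma 3.3(i),(ii),
$$\Pi(\mathbf i\bar{\mathbf i})=\sum_w(n-1)^{-|w|}\beta(\bar V(w))^2.$$
A stack of height $h\ge1$ corresponds to the $h$ waiting times between its successive removals. The first lies in $\{1,\dots,m\}$ and the others in $\{1,\dots,m-1\}$. Riemann sums therefore give
$$\sum_{\bar V(w)\le xn}(n-1)^{-|w|}\to U(x),\qquad\sum_{\ell(w)\le xn}(n-1)^{-|w|}\to1+\alpha U(x).\tag{10}$$
The Riemann sum in $h$ variables is at most $(2x)^h/h!$, so dominated convergence applies. By monotonicity, the convergence is locally uniform on $[0,\infty)$. Write $\beta^2$ using two independent copies of $K$ and pass to the limit to obtain $D_\alpha(t)$.

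(iii) Here $U$ is the renewal function of the uniform law, so $U(x)\sim2x$ [5]. Let $G,G'$ be independent standard normal variables, with density $\varphi$. The central limit theorem, with convergence of moments, gives
$$\sqrt t\,D_1(t)\to2E[G_+G'_+\min(G,G')]=2\int_0^\infty\varphi(x)^2\,dx=\frac1{2\sqrt\pi}.$$
Similarly, $\sqrt{2t}\,B_1(2t)\to EG_+=(2\pi)^{-1/2}$.

(iv) The function $e^{-\theta u}$ is a probability density on $[0,\alpha]$, and $e^{-\theta x}\,dU(x)$ is its renewal measure. The renewal theorem [5] gives $U(x)\asymp e^{\theta x}$ for $x\ge0$.

Let $\tilde Z,\tilde Z'$ be independent Poisson variables with mean $\lambda t$. We have $\lambda=e^{-\alpha\theta/2}$ and $\theta-2(1-\lambda)=-\gamma$. Exponential tilting therefore gives, for all $y,y'\ge0$,
$$\begin{aligned}Ee^{\theta\min(t-y-\alpha Z,\;t-y'-\alpha Z')}&=e^{-\gamma t-\theta(y+y')/2}\,Ee^{-\theta|y-y'+\alpha(\tilde Z-\tilde Z')|/2}\\&\le Ct^{-1/2}e^{-\gamma t-\theta(y+y')/2}.\end{aligned}\tag{11}$$
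The last step uses $\max_k\Pr\{\tilde Z=k\}=O(t^{-1/2})$. Taking $y=y'=0$ proves the upper bound on $D_\alpha$.

Put $\omega=-\log\lambda$. Then $\alpha\lambda=\omega/\sinh\omega<1$. For the lower bound, apply the same tilt and restrict to $\tilde Z=\tilde Z'\le t(\lambda+1/\alpha)/2$. This event has probability at least $ct^{-1/2}$, and on it the first two factors in $D_\alpha$ are bounded below.

Stirling's formula applied to (2) gives $-t^{-1}\log B_\alpha(2t)\to2(\alpha-1-\log\alpha)/\alpha$. To compare the exponents, let $\eta=\log(\sinh\omega/\omega)\le\omega^2/6$. Direct substitution gives $\alpha\gamma=2\omega\tanh(\omega/2)$ and
$$0\le\frac{2(\alpha-1-\log\alpha)}{\alpha\gamma}-1=\frac{e^{-\eta}-1+\eta}{\omega\tanh(\omega/2)}\le\frac{e^{-\eta}-1+\eta}{\eta}\cdot\frac{\omega}{6\tanh(\omega/2)}.$$
Both factors on the right increase with $\omega$. Their product tends to $0$ as $\omega\to0$, and it is less than $0.34\cdot0.5$ at $\omega=5/2$. For $\omega\ge5/2$ we have $1\le\bar\gamma/\gamma\le(1-e^{-\omega})^{-2}<1.19$. Finally, $\omega\to0$ as $\alpha\downarrow1$, and $\omega\to\infty$ as $\alpha\to\infty$. $\square$

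**Remark 1.** By (6), the lower bounds $B_\alpha(t)$ and $B_\alpha(2t)$ also hold for every convex combination of products $T_{\mathbf i}$ of length at most $tn$. Thus neither under-relaxation nor averaging any number of parallel runs can break them. All results of this section hold for the Kaczmarz method as well, by omitting Lemma 2.1(i).

A fixed order gains the factor $t^{-1/2}$ in Theorem 3.5(iv) once. The next theorem shows that reshuffling gains such a factor in every block.

**Theorem 3.6.** *Let $\alpha>1$. There are constants $c,C>0$, depending only on $\alpha$, such that for all fixed $r,s\ge1$ Algorithm 1 satisfies
$$\big(cs^{-1/2}e^{-\gamma\alpha s}\big)^r\le\liminf_n\mathsf S\le\limsup_n\mathsf S\le\big(Cs^{-1/2}e^{-\gamma\alpha s}\big)^r.$$
Its exponent per $n$ reflections is therefore $\gamma+(\log s+O(1))/(2\alpha s)$. For large $s$ this exceeds the exponent $\gamma$ of every fixed cyclic order.*

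**Proof.** Put $t=\alpha s$ and $N=sm$. The lower bound follows from (9) and Theorem 3.5(ii),(iv).

For the upper bound, Theorem 3.1 reduces the problem to estimating $\Pi(\mathbf i\bar{\mathbf i})$. This word consists of $2r$ cyclic blocks of length $N$, and block $p^*=2r+1-p$ is the reversal of block $p$. Let $d_p$ and $\ell_p$ refer to block $p$, so that $\ell_{p^*}(\bar w)=\ell_p(w)$.

Suppose the final stack is empty. For $p<q$, let $w_{pq}$ consist of the letters put on the stack in block $p$ and removed in block $q$. These letters are contiguous in the stack. The pairs $(p,q)$ with $w_{pq}\ne\emptyset$ form a noncrossing graph on $\{1,\dots,2r\}$. The family $(w_{pq})$ determines the letters removed and added by each block. By the Markov property and Lemma 3.3(iii), a given family has probability at most
$$\prod_{p<q}(n-1)^{-|w_{pq}|}\ \prod_p\Pr\Big\{mK+\sum_{q>p}\ell_p(w_{pq})+\sum_{q<p}\ell_p(\bar w_{qp})\le N\Big\}.\tag{12}$$
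Here we have dropped the nonnegative terms at the junctions between different words.

First fix all $w_{pq}$ with $q\ne p^*$, and let $ny_p$ be their contribution to the sums for block $p$. For each $p\le r$, sum over all $w_{pp^*}$, including the empty word. By the second limit in (10), for large $n$ the factors for blocks $p$ and $p^*$, with the weight of $w_{pp^*}$, sum to at most
$$C\,E\exp\Big(\theta\min\Big\{\frac{N-mK}n-y_p,\ \frac{N-mK'}n-y_{p^*}\Big\}\Big),$$
where $K'$ is an independent copy of $K$. After $e^{-\theta(y_p+y_{p^*})/2}$ is factored out, the Poisson limit is uniform in $y_p$ and $y_{p^*}$. By (11), the sum is at most
$$Ct^{-1/2}e^{-\gamma t}\,e^{-\theta(y_p+y_{p^*})/2}.$$
Consequently
$$\Pi(\mathbf i\bar{\mathbf i})\le\big(Ct^{-1/2}e^{-\gamma t}\big)^r\sum_\Gamma\prod_{(p,q)\in\Gamma}\ \sum_{w\ne\emptyset}(n-1)^{-|w|}e^{-\theta(\ell_p(w)+\ell_q(\bar w))/(2n)},\tag{13}$$
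where $\Gamma$ runs over noncrossing graphs with no edge $(p,p^*)$.

The innermost sum is at most $\frac m{n-1}\sum_{h\ge0}\varrho_n^h$, where
$$\varrho_n=\max_i\frac1{n-1}\sum_{j\ne i}e^{-\theta(d_p(i,j)+d_q(j,i))/(2n)}.$$
The orderings of blocks $p$ and $q$ are independent. For fixed $i$, the map $d_p(i,j)\mapsto d_q(j,i)$ is therefore a uniform permutation of $\{1,\dots,m-1\}$. By (F1), a union bound over $i$, and the strict Cauchy–Schwarz inequality,
$$\varrho_n\to\frac1\alpha\Big(\int_0^\alpha e^{-\theta u/2}du\Big)^2<\int_0^\alpha e^{-\theta u}du=1$$
in probability. So, with probability tending to one, every innermost sum in (13) is bounded by a constant depending only on $\alpha$.

Each noncrossing graph lies in a triangulation of the $2r$-gon. It has at most $4r$ edges, and there are at most $4^{2r}2^{4r}$ such graphs. The sum over $\Gamma$ is thus at most $C^r$. On the exceptional event we use $\Pi\le1$. $\square$

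## 4. Comparison with experimental results

We report no new simulations. Table 1 evaluates the exponents in Theorem 3.5.

**Table 1.** Mean-square exponents per $n$ reflections

| $\alpha$ | 1.5 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Paired cyclic order, $\gamma$ | 0.1254 | 0.3017 | 0.5716 | 0.8399 | 0.9866 | 0.9999 |
| Bound for all rules, $\bar\gamma$ | 0.1260 | 0.3069 | 0.6009 | 0.9562 | 1 | 1 |

In Tables 1 and 2 of [9], cyclic DR uses between $1.7$ and $2.3$ times as many reflections as randomized DR. The cyclic schedule tested there is $1,2,2,3,3,\dots$. Since $P_i^2=P_i$, Lemma 2.1(i) shows that its limiting errors are $B_\alpha(t/2)$ and $D_\alpha(t/2)$. It costs exactly twice as much as the paired cyclic order. The overlap between consecutive pairs thus accounts for a factor of the size observed.

Uniform random pairs are not optimal either. For them,
$$E[T_{ij}\mid A]=I-\tfrac2m\hat A^T\hat A+O(m^{-2}).$$
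When $\alpha=1$, Jensen's inequality and the Marchenko–Pastur law give
$$\liminf_n\mathsf S\ge\frac1{2\pi}\int_0^4e^{-2tx}\sqrt{\frac{4-x}x}\,dx\sim(2\pi t)^{-1/2}.$$
By Theorem 3.5(iii), the best rule reaches a small mean-square error $\varepsilon$ with budget $t\sim1/(4\pi\varepsilon^2)$. Uniform random pairs need asymptotically at least twice that budget.

## 5. Conclusions and future works

For large Gaussian systems and budgets proportional to $n$, the angles between hyperplanes do not improve the DR method. The paired cyclic order is optimal in expectation for every budget. In mean square it is asymptotically optimal when $\alpha=1$. When $\alpha>1$ it is nearly optimal, and occasional reshuffling strictly improves its exponent.

We have not determined the best mean-square exponent for $\alpha>1$. Our results place it in $(\gamma,\bar\gamma]$. They also do not cover correlated rows, over-relaxation, rules that inspect the residual, or the limit of infinitely many steps at fixed $n$. It would be useful to know whether Lemma 3.2 has an analogue for correlated rows.
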